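# Optimal Tests of Quasi-Independence with Randomly Truncated Data and a Covariate

Claude

*Autonomous unpublished manuscript*

Estimators of the joint law of a lifetime $Y$ and a covariate $X$ from left truncated data rely on the quasi-independence of the truncation time $T$ and $(Y,X)$. We determine how finely this assumption can be tested. Follow-up takes place in $[0,1]$, $X$ lies in $[0,1]^d$, and $Y$ is continuous and may be right censored, independently of $(Y,X)$ given $T$. Under the alternative, $T$ multiplies the hazard of $(Y,X)$ by an $s$-Hölder factor bounded away from zero. The baseline law and the joint law of the truncation and censoring times are otherwise arbitrary. The smallest uniformly detectable distance between the law of an observation and the hypothesis, in total variation or root Kullback–Leibler divergence, is shown to be of order $n^{-2s/(4s+d+2)}$ for $s\ge d/4$ and $n^{-3s/(4s+2d+3)}$ for $s<d/4$. The optimal test keeps its level in finite samples, and the constants do not depend on the proportions truncated or censored. A single test attains these rates for all $s$ up to a power of $\log\log n$, and this factor is necessary on every interval of values $s\ge d/4$.

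*AMS subject classifications:* 62G10, 62N03, 62C20.

*Key words and phrases:* quasi-independence, truncation/censoring, log-rank statistics, minimax testing, adaptation.

## 1. INTRODUCTION

In many studies a lifetime $Y$ is recorded only if it exceeds an entry time $T$. Flux-limited surveys in astronomy are of this kind (Lynden-Bell, 1971). After a reversal of time, so are AIDS incubation data (Kalbfleisch and Lawless, 1989) and the reporting lags of insurance claims. Usually a covariate $X$, such as age at infection or claim size, is recorded as well. Gürler and Prewitt (2000) estimate the density of $(Y,X)$ under the assumption that the law of a recorded triple is proportional to

$$I(t\le y)\,G(dt)\,F(dy,dx).\tag{1.1}$$

They call this quasi-independence in the bivariate set-up, and their Remark 1 leaves open the construction of a test for it. To support density estimation, such a test should be valid whatever $F$ and $G$ are. It should also detect departures as small as the error of the density estimator itself.

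Without a covariate the problem has a long history. Tsai (1990) and Efron and Petrosian (1992) used ranks within risk sets, whose null distribution goes back to Bhattacharya, Chernoff and Yang (1983). Other tests directed at particular forms of dependence are due to Jones and Crowley (1992), Martin and Betensky (2005) and Emura and Wang (2010). General alternatives are addressed by the permutation tests of Chiou *et al.* (2018) and Tenzer, Mandel and Zuk (2022). The closest work to ours is that of Fernández *et al.* (2020), who maximize a weighted log-rank statistic over a ball of a reproducing kernel Hilbert space and prove asymptotic validity and consistency. To our knowledge the optimal rate of detection has not been found, with or without a covariate. For complete data, optimal tests of independence are known under regularity conditions on the joint density (Berrett, Kontoyiannis and Samworth, 2021; Albert *et al.*, 2022).

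We find the optimal rate when the effect of $T$ on the hazard is a positive function of smoothness $s$ and $X$ has dimension $d$. Apart from the continuity of $Y$, no regularity is asked of $F$ or $G$. In particular there is no support or integrability condition and no lower bound on the probability of being at risk. The censoring time may depend on $T$ in any way.

For $s\ge d/4$ the rate is the classical one for goodness of fit in $d+2$ dimensions. For $s<d/4$, which can occur only in the presence of a covariate, it is strictly slower. In both cases the lower bound already holds for complete data. Thus, when distance is measured on the law of an observation, truncation and censoring do not make the worst case harder. For $d\ge1$ the rate is faster than that of estimating a density of $(Y,X)$ with the same smoothness.

Several tools are borrowed. Weighting cells by pilot counts, and hiding dependence among heavy cells, are ideas of Diakonikolas and Kane (2016), whose bounds for complete contingency tables suggest our second exponent. Ridge normalization of a test statistic appears in Hagrass, Sriperumbudur and Li (2024), and our analysis of it adapts a leave-one-out argument of Mourtada and Rosasco (2022). Learning a direction on one subsample and testing it on another is as in Kim and Ramdas (2024). The additional difficulty here is that risk sets overlap, may be very small, and may change abruptly in composition. Lemmas 3–5 control these effects uniformly.

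Section 2 gives the model, the properties of the log-rank scores and the main results. The tests are constructed in Section 3, and the lower bounds are derived in Section 4. The lemmas are proved in the Appendix.

## 2. PRELIMINARIES AND THE MAIN THEOREM

Let $d\ge0$, $D=d+2$, $Z=(Y,X)$ and $z=(y,x)$. Let $F$ be a probability measure on $[0,1]^{d+1}\cup\{\infty\}$ under which $Y$ has no atom in $[0,1]$. The point $\infty$ stands for survival beyond time 1. The hazard measure of $F$ is $\Lambda(dz)=F(dz)/F(Y>y)$.

A sampled subject has an entry time $T$ and a censoring time $C$, with an arbitrary joint law on $\{0\le t\le c\le1\}$. Given $(T,C)=(t,c)$, the pair $Z$ has law

$$I(y>t)\exp\Big\{-\int_{t<y'\le y}r(t,z')\,\Lambda(dz')\Big\}\,r(t,z)\,\Lambda(dz),\tag{2.1}$$

with the remaining mass at $\infty$. We observe $n$ independent copies of $(T,U,\delta,\delta X)$, where $U=\min(Y,C)$ and $\delta=I(Y\le C)$. The law of one observation is denoted by $W$.

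The hypothesis $\mathcal Q$ consists of all laws $W$ obtained with $r\equiv1$. Then (2.1) is $F(\cdot\mid Y>t)$. Hence $\mathcal Q$ contains (1.1), and also its censored version in which $(T,C)$ is independent of $(Y,X)$ in the population.

For $s>0$ and $L\ge2$ put $q=\lceil s\rceil-1$. The class $\mathcal W(s,L)$ consists of all laws $W$ obtained with a function $r\ge1/L$ on $[0,1]^D$ such that

- the partial derivatives of $r$ of orders $0,\dots,q$ are bounded by $L$;
- those of order $q$ are Hölder continuous with exponent $s-q$ and constant $L$.

Departure from the hypothesis is measured by

$$\rho_1(W)=\inf_{W_0\in\mathcal Q}\mathrm{TV}(W,W_0),\qquad \rho_2(W)=\inf_{W_0\in\mathcal Q}\mathrm{KL}(W\|W_0)^{1/2}.$$

By Pinsker's inequality, $\rho_1\le\rho_2$. Throughout, $K$ denotes constants that depend only on $d,s,L$ and the error probabilities $\alpha,\gamma$.

Let $p(y)=P(T<y\le U)$, and let $\pi_y$ be the law of $T$ given $T<y\le U$. Define

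$$\nu(dt,dz)=\pi_y(dt)\,p(y)\,\Lambda(dz),\qquad \bar\varphi(z)=\int\varphi(t,z)\,\pi_y(dt),\qquad \Delta=\|r-\bar r\|_\nu,$$

where $\|\cdot\|_\nu$ is the norm of $L^2(\nu)$. By (2.1), the uncensored pairs $(T,Z)$ have the sub-distribution $W^1=r\nu$. Therefore

$$L^{-1}W^1\le\nu\le LW^1,\tag{2.2}$$

and $\nu$ has total mass at most $L$.

**LEMMA 1.** *If $W\in\mathcal W(s,L)$, then $\rho_2(W)^2\le L\Delta^2$.*

*Proof.* See Appendix.

Let $\mathcal R(y)=\{j:T_j<y\le U_j\}$ be the risk set. For a bounded function $\varphi(t,z)$, let $\varphi^{\mathcal R}(z)$ and $\sigma^2_\varphi(z)$ be the mean and variance of $\varphi(T_j,z)$ when $j$ is uniform on $\mathcal R(y)$. Both are set to zero if $\mathcal R(y)$ is empty. Put

$$S(\varphi)=\sum_i\delta_i\{\varphi(T_i,Z_i)-\varphi^{\mathcal R}(Z_i)\},$$

$$V(\varphi)=\sum_i\delta_i\big[\{\varphi(T_i,Z_i)-\varphi^{\mathcal R}(Z_i)\}^2+\sigma_\varphi^2(Z_i)\big].$$

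Neither statistic changes when a function of $z$ alone is added to $\varphi$. The next lemma is an instance of the exponential supermartingale of Bercu and Touati (2008).

**LEMMA 2.** *If $W\in\mathcal Q$, then $E\exp\{S(\varphi)-V(\varphi)/2\}\le1$.*

**LEMMA 3.** *If $W\in\mathcal W(s,L)$, then*

(i) $ES(\varphi)=n\int\omega(y)(\varphi-\bar\varphi)(r-\bar r)\,d\nu$, *where $0\le\omega\le1$, and $\omega(y)\ge1/2$ whenever $np(y)\ge2$;*

(ii) $\operatorname{Var}S(\varphi)+EV(\varphi)\le Kn\|\varphi\|_\nu^2$.

Under heavy truncation, most failures may occur when nobody else is at risk. Such failures nevertheless account for little of $\Delta$. Below, $r(y,z)$ means $r(t,z)$ at $t=y$.

**LEMMA 4.** *If $W\in\mathcal W(s,L)$, then*

$$\Theta_n:=\int e^{-np(y)}\{r(t,z)-r(y,z)\}^2\,\nu(dt,dz)\le Kn^{-2s/(2s+1)}.$$

*Proofs of Lemmas 2–4.* See Appendix.

For $\tau\ge1$ define

$$\varepsilon_n(s,\tau)=\max\Big\{(\tau/n^2)^{s/(4s+d+2)},\ (\tau/n^3)^{s/(4s+2d+3)}\Big\}.$$

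In particular,

$$\varepsilon_n(s,1)=\begin{cases}n^{-2s/(4s+d+2)},& s\ge d/4,\\[2pt] n^{-3s/(4s+2d+3)},& s<d/4.\end{cases}$$

A test has *level* $\alpha$ if it rejects with probability at most $\alpha$ under every $W\in\mathcal Q$. Fix $\alpha,\gamma>0$ with $\alpha+\gamma<1$.

**THEOREM 1.** *Let $d\ge0$, $s>0$ and $L\ge2$. There are positive constants $K,c,n_0$, depending only on $d,s,L,\alpha,\gamma$, such that the following hold for $n\ge n_0$.*

(i) *There is a test of level $\alpha$ with power at least $1-\gamma$ at every $W\in\mathcal W(s,L)$ satisfying $\rho_2(W)\ge K\varepsilon_n(s,1)$.*

(ii) *Every test of level $\alpha$ has power less than $1-\gamma$ at some $W\in\mathcal W(s,L)$ satisfying $\rho_1(W)\ge c\,\varepsilon_n(s,1)$. This $W$ can be chosen free of truncation and censoring.*

**THEOREM 2.** (i) *There is a sequence of tests of level $\alpha$, depending only on $d$ and $\alpha$, with the following property. For all $s,L,\gamma$ there are $K,n_0$ such that, for $n\ge n_0$, the power is at least $1-\gamma$ at every $W\in\mathcal W(s,L)$ satisfying $\rho_2(W)\ge K\varepsilon_n(s,\log\log n)$.*

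(ii) *Let $0<s_0<s_1$, $s_0\ge d/4$ and $L\ge2$. There is $c>0$ such that, for large $n$, every test of level $\alpha$ has power less than $1-\gamma$ at some $W\in\mathcal W(s,L)$ with $s\in[s_0,s_1]$ and $\rho_1(W)\ge c\,\varepsilon_n(s,\log\log n)$.*

An $s$-smooth density of $(Y,X)$ can be estimated from complete data at the rate $n^{-s/(2s+d+1)}$. For $d\ge1$ both exponents in $\varepsilon_n(s,1)$ exceed $s/(2s+d+1)$, which gives the following consequence.

**COROLLARY.** *If $d\ge1$ and $c>0$, the power of the test in Theorem 2(i) tends to one uniformly over $\{W\in\mathcal W(s,L):\rho_2(W)\ge cn^{-s/(2s+d+1)}\}$.*

For the bivariate problem with two derivatives, the estimation rate is $n^{-1/3}$ and the testing rate is $n^{-4/11}$.

## 3. CONSTRUCTION OF THE TESTS

Since only constants are affected, we suppose that $4n$ subjects are available and split them into four parts of size $n$. The first two parts determine a finite vector $\Phi$ of bounded functions of $(t,z)$, which we call a dictionary. The third selects a direction in the span of $\Phi$, and the fourth tests that direction.

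Fix a degree $q$ and a top level $J$. For $0\le l\le J$, partition $[0,1]^D$ into $2^{lD}$ dyadic cubes. On each cube $Q$ take the monomials of degree at most $q$ in the coordinates that map $Q$ onto the unit cube, and extend them by zero. These are the *functions of level $l$*. Put

$$\kappa_l^2=2^{lD}\max\{1,\,2^{l(D-1)}/n\}.$$

*First dictionary.* Let $\Psi$ list the functions of levels $0,\dots,J$, with those of level $l$ multiplied by $n^{1/2}2^{-(J-l)/4}$. Let $t^*(y)$ be the entry time of the lowest-numbered subject of the first part who is at risk at $y$. If there is none, let $t^*(y)=y$. Set

$$\xi(t,z)=\Psi(t,z)-\Psi(t^*(y),z).$$

With $\xi_i=\delta_i\xi(T_i,Z_i)$ computed from the second part, define

$$M=I+n^{-1}\sum_{i=1}^n\xi_i\xi_i^\top,\qquad \Phi=M^{-1/2}\xi.\tag{3.1}$$

*Second dictionary.* Consider one level $l$. Write $k=2^l$, $N=k^{D-1}$ and $\ell=\log^2n$, and let $I_1,\dots,I_k$ be the dyadic intervals in increasing order. Each cube has the form $Q=I_a\times B$, where $B$ is one of $N$ cubes in the $z$-space. The $y$-side of $B$ is denoted by $I_b$.

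From the first part compute the nonincreasing functions

$$n_a(y)=\#\{i:T_i\in I_a,\ U_i\ge y\},\qquad \tilde n_a(y)=n_a(y)\,I\{n_a(y)\ge\ell\}.$$

Cohorts that are nearly exhausted will be ignored. They correspond to the set

$$\mathcal D_l=\{(t,z):t\in I_a,\ y\in I_b,\ n_a(y)<\ell\ \text{ for some }a<b\}.$$

For $y\in I_b$ let $m(y)=\sum_{a<b}\tilde n_a(y)$, and let $m_b=\max_{I_b}m$. For $j\ge0$, *stage $j$* of $I_b$ is the set of $y\in I_b$ with $2^{-j-1}m_b<m(y)\le2^{-j}m_b$.

If this stage is nonempty and $a<b$, let $h_{bj}(a)$ be the maximum of $\tilde n_a(y)/(2^{-j}m_b)$ over the stage. Otherwise let $h_{bj}(a)=0$. Define

$$A_j(B)=\{(t,z)\notin\mathcal D_l:\ t\in I_1\cup\dots\cup I_{b-1},\ z\in B,\ y\text{ in stage }j\}.$$

Subjects who enter during $I_b$ receive the index $j=-1$, with $h_{b,-1}(a)=I(a=b)$ and $A_{-1}(B)=I_b\times B$.

Among the first $n'=\min(n,N)$ subjects of the second part, let $c_j(B)$ count those with $\delta=1$ and $(T,Z)\in A_j(B)$. Put

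$$w_j(B)=2^{-j/4}\,\frac{1+c_j(B)}N,\qquad w(I_a\times B)=k^{-D}+\sum_{j\ge-1}h_{bj}(a)\,w_j(B).\tag{3.2}$$

The dictionary $\Phi$ lists, for every $l\le J$, every cube $Q$ of level $l$ and every function $\psi$ of level $l$ on $Q$, the function

$$\{e_l/w(Q)\}^{1/2}\,\psi\,I_{\mathcal D_l^c},\qquad e_l=2^{(J-l)D/2}(1+J-l)^{-2}.\tag{3.3}$$

*The statistic.* For either dictionary, let $S_3$ be the vector $S(\Phi)$ computed from the third part. With $S$ and $V$ computed from the fourth part, define

$$\lambda=\frac{\sqrt\tau}{n\kappa_J},\qquad \hat\varphi=\lambda S_3^\top\Phi,\qquad \mathcal E=\exp\{S(\hat\varphi)-V(\hat\varphi)/2\}.\tag{3.4}$$

Lemma 2, applied conditionally on the first three parts, gives $E\mathcal E\le1$ on $\mathcal Q$. Hence the test that rejects when $\mathcal E\ge1/\alpha$ has level $\alpha$ for every $n$. The same is true for an average of such statistics.

To study the power, fix $s$, let $1\le\tau\le\log n$ and write $\varepsilon=\varepsilon_n(s,\tau)$. Take $q=\lceil s\rceil-1$, and let $J$ be the least integer with $2^{-Js}\le\varepsilon$. Use the first dictionary if $s\ge D/4$ and the second if $s<D/4$. The definition of $\varepsilon$ gives, for large $n$,

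$$\sqrt\tau\,\kappa_J\le Kn\varepsilon^2,\qquad \varepsilon\ge n^{-s/(2s+1)},\qquad n^{1/K}\le2^J\le2n^{1/(2s+1)}.\tag{3.5}$$

Let $\Gamma=\int\Phi\Phi^\top d\nu$, with operator norm $\|\Gamma\|$ and Frobenius norm $\|\Gamma\|_F$.

**LEMMA 5.** *Let $W\in\mathcal W(s,L)$, $\Delta\ge\varepsilon$ and $n\ge n_0(d,s,L,\gamma)$. With probability at least $1-\gamma/2$ over the first two parts,*

(i) $\|\Gamma\|_F\le K\kappa_J$ *and* $\|\Gamma\|\le\kappa_J/\log n$;

(ii) *there are a vector $\theta$ and a bounded function $g(z)$ with $|\theta|\le K\Delta$ and $\|\theta^\top\Phi-r-g\|_\nu\le K\varepsilon$.*

*Proof.* See Appendix.

*Proof of Theorems 1(i) and 2(i).* Condition on the first two parts and suppose that the conclusions of Lemma 5 hold. Let $S_4$ be $S(\Phi)$ for the fourth part. Then $S_3$ and $S_4$ are independent, with a common mean $\mu$ and a common covariance matrix $\Sigma$. By Lemma 3(ii), $\Sigma\preceq Kn\Gamma$.

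We first bound $\mu$ from below. The mean $\bar r(z)$ minimizes the mean square deviation under $\pi_y$, and $I(np<2)\le e^2e^{-np}$. Lemma 3(i), Lemma 4 and (3.5) therefore give

$$ES(r)\ge\tfrac n2(\Delta^2-e^2\Theta_n)\ge\tfrac n2(\Delta^2-K\varepsilon^2).$$

Lemma 3(i) also gives $|ES(\varphi)|\le n\|\varphi\|_\nu\Delta$. Thus, if $\Delta/\varepsilon$ exceeds a sufficiently large constant,

$$\theta^\top\mu\ge ES(r)-Kn\varepsilon\Delta\ge n\Delta^2/4.$$

Since $|\theta|\le K\Delta$, we obtain $|\mu|^2\ge n^2\Delta^2/K$. By (3.5),

$$u:=\lambda|\mu|^2\ge\frac{\tau\Delta^2}{K\varepsilon^2}.$$

Next, $S(\hat\varphi)=\lambda S_3^\top S_4$ has mean $u$ and variance $\lambda^2(2\mu^\top\Sigma\mu+\operatorname{tr}\Sigma^2)$. Moreover $EV(\hat\varphi)\le Kn\lambda^2E(S_3^\top\Gamma S_3)$ by Lemma 3(ii). Consequently

$$\operatorname{Var}S(\hat\varphi)+EV(\hat\varphi)\le K\lambda^2\big(n\|\Gamma\|\,|\mu|^2+n^2\|\Gamma\|_F^2\big)\le K\Big(\frac u{\sqrt{\log n}}+\tau\Big).$$

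By the inequalities of Chebyshev and Markov, $\log\mathcal E\ge u-K(u/\sqrt{\log n}+\tau)$ with conditional probability at least $1-\gamma/2$. Hence, for large $n$ and a suitable $K$,

$$P\Big(\log\mathcal E\ge\frac{\tau\Delta^2}{K\varepsilon^2}\Big)\ge1-\gamma\qquad\text{whenever }\Delta\ge K\varepsilon.\tag{3.6}$$

Taking $\tau=1$ and using Lemma 1 proves Theorem 1(i).

For Theorem 2(i) take $\tau=\log\log n$. Let $\mathcal E^*$ be the average of (3.4) over both dictionaries and all $q,J\in\{0,\dots,\lfloor\log_2n\rfloor\}$, and reject when $\mathcal E^*\ge1/\alpha$. For given $s$ and large $n$, the statistic in (3.6) is one of the terms. There are at most $2(1+\log_2n)^2$ terms, so $\log\mathcal E^*\ge\log\mathcal E-K\tau$. The claim follows from (3.6) and Lemma 1. ∎

*Remarks.* (1) *Exact size.* Suppose that $C\equiv1$. Condition on the first three parts, and on the entry times and unordered failures $(Y_i,X_i)$ of the fourth. Under $\mathcal Q$, all assignments of failures to subjects that respect $T<Y$ are then equally likely. Such an assignment is generated by drawing uniformly from the successive risk sets, so the proof of Lemma 2 applies conditionally. The permutation $p$-value of $\mathcal E$ is therefore at most $1/\mathcal E$. The randomized permutation test has size exactly $\alpha$ and rejects whenever our test does. The same holds for $\mathcal E^*$.

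(2) *Alternatives given by densities.* Suppose the population density $f(y,x\mid t)$ is $s$-Hölder on $[0,1]^D$, and that it and $P(Y>1\mid T=t)$ are bounded away from zero. Then the model belongs to some $\mathcal W(s,L)$, whatever $G$ is. One takes $\Lambda$ to be Lebesgue measure and $r(t,z)=f(y,x\mid t)/P(Y>y\mid T=t)$.

(3) *Right truncation.* Uncensored right truncated data are covered by replacing $(T,Y)$ with $(1-T,1-Y)$. The function $r$ then acts on the reverse-time hazard.

(4) *Scope.* The distances $\rho_1$ and $\rho_2$ concern the observable law, so dependence confined to a rarely observed region counts for little. Covariates of censored subjects are not used. The constants have not been optimized, and we do not claim that the factor involving $\log\log n$ is necessary when $s<d/4$.

## 4. LOWER BOUNDS

Take $C\equiv1$, let $T$ have the uniform law $G$ on $[0,1/2]$, and let $F$ be concentrated on $[1/2,1]\times[0,1]^d$. No subject is then truncated or censored.

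Let $\psi$ be a nonzero smooth function with compact support in $(0,1)$, $|\psi|\le1$ and $\int\psi=0$. Cut each side of $[0,1/2]\times[1/2,3/4]\times[0,1]^d$ into $k$ equal pieces. On each of the resulting boxes $Q=I\times B$, let $\psi_Q$ be the product of $D$ rescaled copies of $\psi$. For $\sigma_Q\in\{-1,0,1\}$ put

$$c_\sigma=1+\eta\sum_Q\sigma_Q\psi_Q,\qquad \eta=c_0k^{-s},\qquad W_{F,\sigma}=c_\sigma\cdot(G\otimes F).$$

The density of $F$ will be constant on each $B$. Hence $W_{F,\sigma}$ has marginals $G$ and $F$.

*Smoothness.* Relative to the hazard of $F$, this law has

$$r(t,z)=c_\sigma(t,z)\big/E_F\{c_\sigma(t,Z)\mid Y>y\}$$

on the boxes, and $r=1$ elsewhere. If $d\ge1$, integration over $x$ shows that the denominator is 1. If $d=0$ we use only the uniform $F$, and the denominator is $(1-y)^{-1}\int_y^1c_\sigma(t,y')\,dy'$. In both cases $r-1$ is smooth, and its derivatives of order $j\le q+1$ are bounded by $K\eta k^j$. Thus $W_{F,\sigma}\in\mathcal W(s,2)$ for small $c_0$, uniformly for $s$ in a compact interval.

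*Separation.* Write $W=W_{F,\sigma}$. Let $W_0\in\mathcal Q$ and suppose that $\zeta=\mathrm{TV}(W,W_0)<1/2$. Censoring has probability at most $\zeta$ under $W_0$, so the underlying law of $(T,Z)$ is within $2\zeta$ of $W$. Conditioning this law on $\{T\le1/2<Y\le1\}$ changes it by at most $2\zeta$, and by (2.1) produces a product measure. Hence $W$ is within $4\zeta$ of a product measure, and so within $12\zeta$ of the product of its own marginals. The last bound is trivial if $\zeta\ge1/2$. It follows that

$$\rho_1(W_{F,\sigma})\ge c_1\eta\,(G\otimes F)\Big(\bigcup_{\sigma_Q\ne0}Q\Big),\tag{4.1}$$

where $c_1>0$ depends only on $\psi$ and $d$.

*Proof of Theorem 1(ii) for $s\ge d/4$.* We use the mixture method of Ingster and Suslina (2003). Let $F$ be uniform on $[1/2,1]\times[0,1]^d$, and let the $\sigma_Q$ be independent symmetric signs.

Consider two independent perturbations $c,c'$ of this kind, with parameters $(k,\eta)$ and $(k',\eta')$. Given $c$, the integral $\int(c-1)(c'-1)\,d(G\otimes F)$ is a sum of $k'^D$ independent symmetric terms, each bounded by $\eta\eta'k'^{-D}$. Therefore

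$$E\Big\{\int cc'\,d(G\otimes F)\Big\}^n\le\exp\big(n^2\eta^2\eta'^2k'^{-D}/2\big).\tag{4.2}$$

Take $k=k'=\lceil n^{2/(4s+D)}\rceil$. By (4.2), the $\chi^2$ divergence of the mixture from $(G\otimes F)^n$ is at most $e^{c_0^4/2}-1$. For small $c_0$, the total variation distance is then below $1-\alpha-\gamma$. By (4.1), every component of the mixture has $\rho_1\ge c_1\eta/2$, which proves the claim. ∎

*Proof of Theorem 1(ii) for $s<d/4$.* Let $k=\lceil n^{3/(4s+2d+3)}\rceil$, $N=k^{d+1}$ and $b=4n/N$. Since $4s<d$, we have $b\to0$.

Declare each of the $N$ boxes $B$ *heavy* with probability $b$, independently, and *light* otherwise. Let $\tilde F$ spread mass 1 uniformly over each heavy box and mass $b$ over each light box. Let $F$ be its normalization. Under the hypothesis take $\sigma=0$. Under the alternative take $\sigma_{I\times B}=0$ for heavy $B$, and independent symmetric signs for light $B$.

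Suppose that we observe a Poisson process with intensity $c_\sigma\cdot(G\otimes\tilde F)$. Under both mixtures, different boxes $B$ are independent. Under the hypothesis, a given $B$ receives $m$ points with probability $P_m\ge be^{-1}/m!$, and these points are independent and uniform on $[0,1/2]\times B$.

Under the alternative, $P_m$ is replaced by the density

$$P_m+(1-b)e^{-b}\frac{b^m}{m!}(H_m-1),\qquad H_m=E_\sigma\prod_{i=1}^mc_\sigma(T_i,Z_i).$$

For uniform points, $EH_m^2=E(1+v)^m$, where

$$v=\eta^2\Big(\int\psi^2\Big)^Dk^{-1}\sum_{a=1}^k\sigma_a\sigma_a'$$

and the $\sigma_a,\sigma_a'$ are independent symmetric signs. Here $|v|\le1$, $Ev=0$ and $Ev^2\le\eta^4/k$. Thus $E(H_m-1)^2$ vanishes for $m\le1$, and is at most $2^m\eta^4/k$ otherwise. The $\chi^2$ divergence for one box is at most

$$\frac{e\,\eta^4}{bk}\sum_{m\ge2}\frac{(2b^2)^m}{m!}\le\frac{Kb^3\eta^4}k.$$

For all boxes together it is at most

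$$\exp\big(Kn^3\eta^4N^{-2}k^{-1}\big)-1\le\exp(Kc_0^4)-1.$$

Choose $c_0$ so that the total variation distance is below $(1-\alpha-\gamma)/2$.

The total intensity is at least $4n$, so with probability tending to one there are at least $n$ points. Given $(F,\sigma)$ and their number, the points are independent with law $W_{F,\sigma}$. Also with probability tending to one, there are at most $8n$ heavy boxes. The light boxes then have $F$-mass at least $1/6$, and (4.1) gives $\rho_1\ge c_1\eta/6$.

Suppose a test of level $\alpha$ had power $1-\gamma$ at this separation. Applied to $n$ randomly chosen points, it would separate the two mixtures by $1-\alpha-\gamma-o(1)$. This is a contradiction, and $\eta$ has the required order. ∎

*Proof of Theorem 2(ii).* As in Spokoiny (1996), we also mix over the resolution. Put $\tau=\log\log n$ and $k=2^l$, and define $s(l)$ by $k^{4s(l)+D}=n^2/\tau$. The number $m$ of integers $l$ with $s(l)\in[s_0,s_1]$ is of order $\log n$. For each of them,

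$$\eta=c_0k^{-s(l)}=c_0\,\varepsilon_n(s(l),\tau).$$

Choose one such $l$ uniformly, and use the uniform $F$ with random signs. For $l\le l'$, the right side of (4.2) is at most $(\log n)^{c_0^42^{-(l'-l)}}$.

Pairs with $|l-l'|\le\sqrt m$ form a fraction at most $3/\sqrt m$ of all pairs. Their contribution to the second moment of the likelihood ratio tends to zero if $c_0^4<1/2$. For the other pairs the bound is $1+o(1)$. The $\chi^2$ divergence of the mixture therefore tends to zero, and (4.1) completes the proof. ∎

## 5. APPENDIX

Write $J_i(y)=I(T_i<y\le U_i)$. Given all the pairs $(T_j,C_j)$, the observed failure of subject $i$ has compensator $J_i(y)r(T_i,z)\Lambda(dz)$. We also use the following elementary fact. If $A$ is an event and $f(y)=P(A,\,U\ge y)$, then for every Borel set $\mathcal Y$ and every $v\ge0$,

$$P(A,\,U\in\mathcal Y)\le\sup_{\mathcal Y}f,\qquad\text{and hence}\qquad P(A,\,f(U)\le v)\le v.\tag{5.1}$$

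*Proof of Lemma 1.* Set $\bar r=1$ where $p=0$. Let $W_0\in\mathcal Q$ have the same law of $(T,C)$ as $W$, and the hazard measure $\bar r\Lambda$. By (2.1),

$$\log\frac{dW}{dW_0}=\delta\log\frac{r(T,Z)}{\bar r(Z)}-\int_{T<y\le U}\{r(T,z)-\bar r(z)\}\,\Lambda(dz).$$

Taking expectations and using $\log v\le v-1$,

$$\mathrm{KL}(W\|W_0)=\int\Big(r\log\frac r{\bar r}-r+\bar r\Big)d\nu\le\int\frac{(r-\bar r)^2}{\bar r}\,d\nu\le L\Delta^2.\qquad∎$$

*Proof of Lemma 2.* For every real $v$ we have $e^{v-v^2/2}\le1+v+v^2/2$. So a centered random variable $v$ with variance $\sigma^2$ satisfies $E\exp\{v-(v^2+\sigma^2)/2\}\le1$.

Condition on all $(T_j,C_j)$, and reveal the observed failures in time order. There are no ties. When $r\equiv1$, all subjects at risk have the same compensator. Given the past and the value $z$ of the next failure, the failing subject is therefore uniform on $\mathcal R(y)$. The corresponding term of $S(\varphi)$ is conditionally centered, with variance $\sigma_\varphi^2(z)$. Applying the preceding inequality at each of the at most $n$ failures proves the lemma. ∎

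*Proof of Lemma 3.* Write $\varphi_j=\varphi(T_j,z)$ and $r_j=r(T_j,z)$. The compensator of $S(\varphi)$ is

$$A=\int\sum_{j\in\mathcal R(y)}(\varphi_j-\varphi^{\mathcal R})(r_j-r^{\mathcal R})\,\Lambda(dz).$$

For fixed $y$, the size $R$ of the risk set is binomial with parameters $n$ and $p(y)$. Given $R$, the entry times in the risk set are independent with law $\pi_y$. The integrand thus has mean $E(R-1)_+\operatorname{Cov}_{\pi_y}(\varphi,r)$. This proves (i) with $\omega=E(R-1)_+/(np)$, since $np-1\le E(R-1)_+\le np$.

For (ii), the martingale isometry gives

$$E\{S(\varphi)-A\}^2=E\int\sum_{j\in\mathcal R(y)}(\varphi_j-\varphi^{\mathcal R})^2r_j\,d\Lambda\le Ln\|\varphi\|_\nu^2.$$

Compensating $V$ in the same way gives $EV(\varphi)\le2Ln\|\varphi\|_\nu^2$.

It remains to bound $\operatorname{Var}A$. Let $A^{(i)},\varphi^{(i)},r^{(i)}$ be $A,\varphi^{\mathcal R},r^{\mathcal R}$ computed without subject $i$. Adding this subject to a risk set of size $R'$ changes the integrand of $A$ by

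$$\frac{R'}{R'+1}(\varphi_i-\varphi^{(i)})(r_i-r^{(i)}).$$

Hence $|A-A^{(i)}|\le LH(U_i)$, where

$$H(y)=\int_{T_i<y'\le y}f\,d\Lambda,\qquad f=|\varphi_i|+|\varphi^{(i)}|.$$

Condition on the other subjects and on $(T_i,C_i)$, so that $f$ and $H$ are fixed functions. The variable $\int J_ir_i\,d\Lambda$ is stochastically bounded by a standard exponential variable, so $EH(U_i)^2<\infty$. Since $\Lambda$ has no atoms in time,

$$EH(U_i)^2=2E\int J_iHf\,d\Lambda.$$

Moreover,

$$E\int J_iH^2\,d\Lambda\le LE\int J_iH^2r_i\,d\Lambda=LE\{\delta_iH(U_i)^2\}.$$

The Cauchy–Schwarz inequality now yields the Hardy-type bound

$$EH(U_i)^2\le4L\,E\int J_if^2\,d\Lambda.$$

Remove the conditioning. The mean $\varphi^{(i)}(z)$ is independent of $J_i(y)$, and its second moment is at most $\int\varphi^2d\pi_y$. So $E\int J_if^2d\Lambda\le4\|\varphi\|_\nu^2$. By the Efron–Stein inequality,

$$\operatorname{Var}A\le\sum_iE(A-A^{(i)})^2\le16L^3n\|\varphi\|_\nu^2.\qquad∎$$

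*Proof of Lemma 4.* Fix $u\in[0,1]$ and put $f(y)=P(T\le u,\,U\ge y)$. Then $f(y)\le p(y)$ for $y>u$. By (2.2) and (5.1),

$$\int I(t\le u<y)\,e^{-np(y)}\,d\nu\le L\,E\{e^{-nf(U)};\,T\le u\}\le L\int_0^\infty nve^{-nv}\,dv=\frac Ln.\tag{5.2}$$

If $s>1$, then $\{r(t,z)-r(y,z)\}^2\le L^2(y-t)$. Integrating (5.2) over $u$ gives $\Theta_n\le L^3/n$.

Let $s\le1$, and let $k$ be a positive integer. Either $y-t\le1/k$, or $[t,y)$ contains one of the points $0,1/k,\dots,(k-1)/k$. Hence $\Theta_n\le L^3(k^{-2s}+k/n)$. Take $k=\lceil n^{1/(2s+1)}\rceil$. ∎

*Proof of Lemma 5.* On each cube of level $l$, let $P_lr$ be the Taylor polynomial of $r$ of degree $q$ at the center. Then $\|r-P_lr\|_\infty\le K2^{-ls}$. Put $f_0=P_0r$ and $f_l=P_lr-P_{l-1}r$, so that

$$P_Jr=\sum_{l\le J}f_l,\qquad \|r-P_Jr\|_\infty\le K\varepsilon.$$

All norms on polynomials of degree at most $q$ are equivalent. Hence $f_l$ is a combination of the functions of level $l$ with coefficients bounded by $K2^{-ls}$.

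**The first dictionary ($s\ge D/4$).** The vector $\xi$ has dimension $N_*\le K2^{JD}$, and $|\xi|^2\le Kn$ everywhere. Condition on the first part and let $\Omega=E\xi_1\xi_1^\top$. By (2.2), $\Gamma\preceq LM^{-1/2}\Omega M^{-1/2}$.

Introduce two further independent copies $\xi_{n+1},\xi_{n+2}$. Let $M_+$ be defined as in (3.1), with the sum extended to $n+2$. Put

$$B=\big(n^{-1}\xi_{n+i}^\top M^{-1}\xi_{n+j}\big)_{i,j\le2},\qquad H=\big(n^{-1}\xi_i^\top M_+^{-1}\xi_j\big)_{i,j\le n+2}.$$

By the Woodbury identity, the last $2\times2$ block of $H$ is $I-(I+B)^{-1}$. Thus $B_{12}=\det(I+B)\,H_{n+1,n+2}$, and $\det(I+B)\le K$ because $M\succeq I$.

The matrix $H$ has rank at most $N_*$ and eigenvalues in $[0,1]$, so $\sum_{i,j}H_{ij}^2\le N_*$. By exchangeability, $EH_{n+1,n+2}^2\le N_*/n^2$. Therefore

$$E\|M^{-1/2}\Omega M^{-1/2}\|_F^2=n^2EB_{12}^2\le KN_*\le K\kappa_J^2.$$

Markov's inequality gives the first bound in (i).

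For the second bound we use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). If $X_i$ are independent positive semidefinite matrices of order $N_*$ with $\|X_i\|\le R$ and $\sum EX_i=I$, then $\sum X_i\succeq I/2$ with probability at least $1-N_*e^{-1/(8R)}$. Apply this with $\ell=\log^2n$ and

$$X_i=n^{-1}(\Omega+\ell I)^{-1/2}(\xi_i\xi_i^\top+\ell I)(\Omega+\ell I)^{-1/2},$$

for which $R\le K/\ell$. With probability tending to one uniformly, $\Omega\preceq2\ell M$. Then $\|\Gamma\|\le2L\ell$, which is at most $\kappa_J/\log n$ for large $n$ by (3.5).

For (ii), write $P_Jr=\beta^\top\Psi$ using the coefficients of the $f_l$. Since $D-2s\le D/2$ and $D\ge2$,

$$|\beta|^2\le\frac Kn\sum_{l\le J}2^{l(D-2s)}\,2^{(J-l)/2}\le\frac{K2^{JD/2}}n\le K\varepsilon^2.$$

Take $\theta=M^{1/2}\beta$. Then $\theta^\top\Phi=P_Jr+g$ with $g(z)=-P_Jr(t^*(y),z)$, which is the required approximation. Also

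$$|\theta|^2=|\beta|^2+n^{-1}\sum_i(\beta^\top\xi_i)^2.$$

The first part has nobody at risk at $y$ with probability at most $e^{-np(y)}$. On the complementary event, $t^*(y)$ has conditional law $\pi_y$. Averaging over both parts,

$$E|\theta|^2\le K\varepsilon^2+KE\int\{r(t,z)-r(t^*(y),z)\}^2d\nu\le K(\varepsilon^2+2\Delta^2+\Theta_n)\le K\Delta^2.$$

Markov's inequality completes this case.

**The second dictionary ($s<D/4$).** Put $p_a(y)=P(T\in I_a,\,U\ge y)$. The process $n_a(y)$ is distributed as the number of $n$ independent uniform variables that lie in $[0,p_a(y)]$. Apply Bernstein's inequality at the points $j/n$, and use monotonicity between them. Outside an event of probability at most $Kn^2e^{-\ell/K}$, we obtain

$$|n_a(y)-np_a(y)|\le\{np_a(y)+\ell\}/4$$

for all levels, all $a$ and all $y$. Fix a first part for which this holds. Then

$$\tfrac12n_a\le np_a\le2n_a\ \text{ where }n_a\ge\ell,\qquad np_a\le2\ell\ \text{ elsewhere}.\tag{5.3}$$

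Consider one level $l$, and put $v_j(B)=W^1(A_j(B))$. We establish four facts.

First, (2.2), (5.1) and (5.3) give

$$\nu(\mathcal D_l)\le2Lk\ell/n.\tag{5.4}$$

Second, the $\tilde n_a$ are nonincreasing step functions, so their maxima over a stage are attained at a common point. Hence $\sum_ah_{bj}(a)\le1$. Since $\sum_Bc_j(B)\le N$, it follows that

$$\sum_Qw(Q)\le1+2\sum_{j\ge-1}2^{-j/4}\le K.\tag{5.5}$$

Third, for $a<b$ and $y$ in stage $j$ of $I_b$ we have $\tilde n_a(y)\le2h_{bj}(a)m(y)$. By (5.3),

$$p_a(y)\,I\{n_a(y)\ge\ell\}\le8h_{bj}(a)\sum_{a'<b}p_{a'}(y)\,I\{n_{a'}(y)\ge\ell\}.$$

Integrate with respect to $\Lambda$ over the part of $B$ in stage $j$, sum over $j$ and use (2.2). This gives

$$\nu\big((I_a\times B)\setminus\mathcal D_l\big)\le8L\sum_{j\ge-1}h_{bj}(a)\,v_j(B).\tag{5.6}$$

The inequality also holds for $a=b$, through the term $j=-1$. For $a>b$ its left side vanishes.

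Fourth, we claim that

$$\sum_Bv_j(B)\le4\cdot2^{-j}.\tag{5.7}$$

This is trivial for $j\le0$, so let $j\ge1$. By (5.1) and (5.3), the cubes $B$ with $y$-side $I_b$ contribute at most $2\cdot2^{-j}m_b/n$. They contribute nothing unless stage $j$ of $I_b$ is nonempty, and in that case $m$ falls by at least $m_b/2$ within $I_b$. The total decrease of $\sum_a\tilde n_a$ over $[0,1]$ is at most $n$. So the relevant values $m_b$ sum to at most $2n$, and (5.7) follows.

Now let

$$\Xi_l^2=\sum_{j,B}\{v_j(B)/w_j(B)\}^2.$$

The count $c_j(B)$ is binomial with parameters $n'$ and $v_j(B)$. Hence $E\{1+c_j(B)\}^{-2}\le1/\{n'v_j(B)\}$ when $v_j(B)>0$. By (5.7),

$$E\,\Xi_l^2\le\frac{N^2}{n'}\sum_{j\ge-1}2^{j/2}\sum_Bv_j(B)\le\frac{KN^2}{n'}=K2^{-l}\kappa_l^2.$$

Let $\Gamma_l$ be the Gram matrix of the functions (3.3) of level $l$. It is block diagonal, with one block of bounded order for each cube. By (3.2) and (5.6), the block of $I_a\times B$ has norm at most $Ke_l\max_jv_j(B)/w_j(B)$. Thus

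$$\|\Gamma_l\|\le Ke_l\,\Xi_l,\qquad \|\Gamma_l\|_F\le Ke_l\,2^{l/2}\,\Xi_l.$$

The nonzero eigenvalues of $\Gamma$ are those of the operator on $L^2(\nu)$ with kernel $\Phi(\cdot)^\top\Phi(\cdot)$. This operator is a sum over levels, so both norms are subadditive over levels. Since $e_l\kappa_l\le\kappa_J(1+J-l)^{-2}$,

$$E\|\Gamma\|_F\le K\kappa_J,\qquad E\|\Gamma\|\le K\kappa_J\sum_{l\le J}\frac{2^{-l/2}}{(1+J-l)^2}\le\frac{K\kappa_J}{J^2}.$$

By (3.5), $J\ge(\log n)/K$, so Markov's inequality proves (i).

For (ii), choose $\theta$ from the coefficients of the $f_l$ so that $\theta^\top\Phi=\sum_{l\le J}f_lI_{\mathcal D_l^c}$, and take $g=0$. By (5.5) and because $2s<D/2$,

$$|\theta|^2\le K\sum_{l\le J}\frac{2^{-2ls}}{e_l}\le K2^{-2Js}\sum_{i\ge0}(1+i)^2\,2^{-i(D/2-2s)}\le K\varepsilon^2\le K\Delta^2.$$

Finally, (5.4) gives

$$\|\theta^\top\Phi-r\|_\nu\le K\varepsilon+K(J+1)(\ell/n)^{1/2}\big(1+2^{J/2}2^{-Js}\big).$$

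By (3.5), the last term is $o(\varepsilon)$. ∎

## REFERENCES

1. M. Albert, B. Laurent, A. Marrel, and A. Meynaoui, Adaptive test of independence based on HSIC measures, *Ann. Statist.* **50** (2022), 858–879.
2. B. Bercu and A. Touati, Exponential inequalities for self-normalized martingales with applications, *Ann. Appl. Probab.* **18** (2008), 1848–1869.
3. T. B. Berrett, I. Kontoyiannis, and R. J. Samworth, Optimal rates for independence testing via U-statistic permutation tests, *Ann. Statist.* **49** (2021), 2457–2490.
4. P. K. Bhattacharya, H. Chernoff, and S. S. Yang, Nonparametric estimation of the slope of a truncated regression, *Ann. Statist.* **11** (1983), 505–514.
5. S. H. Chiou, J. Qian, E. Mormino, and R. A. Betensky, Permutation tests for general dependent truncation, *Comput. Statist. Data Anal.* **128** (2018), 308–324.
6. I. Diakonikolas and D. M. Kane, A new approach for testing properties of discrete distributions, *in* "Proc. 57th IEEE Symposium on Foundations of Computer Science," 2016, pp. 685–694.
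7. B. Efron and V. Petrosian, A simple test of independence for truncated data with applications to redshift surveys, *Astrophys. J.* **399** (1992), 345–352.
8. T. Emura and W. Wang, Testing quasi-independence for truncation data, *J. Multivariate Anal.* **101** (2010), 223–239.
9. T. Fernández, W. Xu, M. Ditzhaus, and A. Gretton, A kernel test for quasi-independence, *Adv. Neural Inform. Process. Systems* **33** (2020); arXiv:2011.08991.
10. Ü. Gürler and K. Prewitt, Bivariate density estimation with randomly truncated data, *J. Multivariate Anal.* **74** (2000), 88–115.
11. O. Hagrass, B. K. Sriperumbudur, and B. Li, Spectral regularized kernel two-sample tests, *Ann. Statist.* **52** (2024), 1076–1101.
12. Yu. I. Ingster and I. A. Suslina, "Nonparametric Goodness-of-Fit Testing under Gaussian Models," Lecture Notes in Statist., Vol. 169, Springer, New York, 2003.
13. M. P. Jones and J. Crowley, Nonparametric tests of the Markov model for survival data, *Biometrika* **79** (1992), 513–522.
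14. J. D. Kalbfleisch and J. F. Lawless, Inference based on retrospective ascertainment: An analysis of the data on transfusion-related AIDS, *J. Amer. Statist. Assoc.* **84** (1989), 360–372.
15. I. Kim and A. Ramdas, Dimension-agnostic inference using cross U-statistics, *Bernoulli* **30** (2024), 683–711.
16. D. Lynden-Bell, A method of allowing for known observational selection in small samples applied to 3CR quasars, *Monthly Notices Roy. Astronom. Soc.* **155** (1971), 95–118.
17. E. C. Martin and R. A. Betensky, Testing quasi-independence of failure and truncation times via conditional Kendall's tau, *J. Amer. Statist. Assoc.* **100** (2005), 484–492.
18. J. Mourtada and L. Rosasco, An elementary analysis of ridge regression with random design, *C. R. Math. Acad. Sci. Paris* **360** (2022), 1055–1063.
19. V. G. Spokoiny, Adaptive hypothesis testing using wavelets, *Ann. Statist.* **24** (1996), 2477–2498.
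20. Y. Tenzer, M. Mandel, and O. Zuk, Testing independence under biased sampling, *J. Amer. Statist. Assoc.* **117** (2022), 2194–2206; arXiv:1912.05769.
21. J. A. Tropp, User-friendly tail bounds for sums of random matrices, *Found. Comput. Math.* **12** (2012), 389–434.
22. W. Y. Tsai, Testing the assumption of independence of truncation time and failure time, *Biometrika* **77** (1990), 169–177.
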